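\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\providecommand{\proof}{\IEEEproof}
\providecommand{\endproof}{\endIEEEproof}
\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}
\title{Chain Rule Equalities for the Quantum Information Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral entropy, conditional entropy and mutual information rates of
quantum states are known to obey chain rules in the form of inequalities.
Here these are replaced by equalities between random variables.  For any
finite-dimensional state, and any family of subsystems that are pairwise
nested or disjoint, one random vector is shown to reproduce all the associated
information spectra, with errors independent of the dimension.  For sequences
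of tripartite states of at most exponential dimension, the restriction on the
subsystems is removed.  The possible limiting spectra are exactly those of
compactly supported probability measures on the von Neumann entropy cone, and
this determines every relation between the spectral rates of such sequences.
Chain rules for smooth min- and max-entropies are then derived under a
condition on the smoothing parameters that is optimal, apart from its boundary
case.  Finally, for four systems a joint distribution is shown not to exist in
general at second order.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{lassically,} the chain rule holds before any average is
taken.  The entropy densities $-\log p(a,b)$, $-\log p(b)$ and $-\log p(a|b)$
are random variables on one probability space, and the first is the sum of the
other two.  The information spectrum method \cite{han} describes arbitrary
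sources through the laws of such variables.  Its chain rule inequalities are
what is left of this identity when only the end points of each law are kept.

The quantum information spectrum of Hayashi \& Nagaoka
\cite{hayashi03,nagaoka07} is defined by comparing two operators at a time,
and comes with no common probability space.  Bowen \& Datta \cite{bd}
nevertheless proved chain rule and strong subadditivity inequalities for its
end points, the sup- and inf-spectral rates.  These rates are limits of smooth
entropies \cite{dr}.  One-shot chain rules were later obtained for smooth
entropies by Dupuis \textit{et al.}~\cite{dbwr} and Vitanov \textit{et
al.}~\cite{vdtr}, and for R\'enyi entropies by Dupuis \cite{dupuis}; see
\cite{review} for a recent survey.  A typical rule of \cite{vdtr} is
\begin{equation}
H_{\min}^{\varepsilon_0}(AB|C)\geq H_{\min}^{\varepsilon_1}(B|C)
+H_{\min}^{\varepsilon_2}(A|BC)-f, \label{eqn:vdtr}
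\end{equation}
for $\varepsilon_0>\varepsilon_1+2\varepsilon_2$, where $f$ depends only on the
smoothing parameters.  Marwah \& Dupuis \cite{md} treat a different regime, in
which the number of terms is large and dimension-dependent corrections are
allowed.  All of these results are inequalities between a few numbers
extracted from the spectra.

In this paper we construct the common probability space.
Proposition~\ref{prop:joint} does so for a single state of any number of
finite-dimensional systems, provided that the subsystems considered are
pairwise nested or disjoint.  The main result, Proposition~\ref{prop:three},
treats all subsystems of a tripartite sequence whose dimension grows at most
exponentially, and characterizes the limiting spectra that can occur.  For
such sequences it gives the inequalities of \cite{bd}, others that do not
follow from them, and a linear programming test for any proposed linear
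inequality.  Proposition~\ref{prop:smooth} gives chain rules for any number of
smooth entropies.  In particular, (\ref{eqn:vdtr}) holds for normalized states
as soon as $\varepsilon_0^2>\varepsilon_1^2+\varepsilon_2^2$, and fails when
this inequality is reversed.  Proposition~\ref{prop:four} shows that four
overlapping systems need not have a joint distribution at the scale $\sqrt n$.

\section{Preliminaries}

\subsection{Entropic Forms and Their Spectra}

All systems are finite-dimensional and logarithms are natural.  For a set $S$
of systems, $\rho^S$ is the marginal of a state $\rho$, and $\phi^S$ is the
marginal of $|\phi\rangle\langle\phi|$.  Braces, as in $\{M\geq 0\}$, denote
spectral projections.  We put $K_S=-\log\rho^S$, extended by zero on the
kernel.  If $\psi$ purifies $\rho$, and $S^c$ is the complement of $S$ among
all systems including the purifying one, the Schmidt decomposition gives
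\begin{equation}
f(K_S)\psi=f(K_{S^c})\psi \label{eqn:mirror}
\end{equation}
for every function $f$.

\begin{definition}
A \emph{form} $L=(T;S_1,\dots,S_k)$ consists of a nonempty set $T$ of systems
and $k\geq0$ disjoint nonempty proper subsets of $T$.  For a real vector
$x=(x_S)$ indexed by sets of systems, put $L(x)=\sum_i x_{S_i}-x_T$.  Let
$\omega_L=\rho^{S_1}\otimes\cdots\otimes\rho^{S_k}\otimes I$, acting on $T$.
The \emph{spectrum} of $L$ is the nonincreasing function
\begin{equation}
E_L(\gamma)=\Tr\big[\{\rho^T\geq e^\gamma\omega_L\}(\rho^T-e^\gamma\omega_L)\big]
=\max_P\Tr\big[P(\rho^T-e^\gamma\omega_L)\big],
\end{equation}
where $P$ ranges over projections.  For a sequence $\{\rho_n\}$ with spectra
$E_{L,n}$, the spectral rates are
\begin{equation}
\overline D_L=\inf\{\gamma:E_{L,n}(n\gamma)\to0\},\qquad
\underline D_L=\sup\{\gamma:E_{L,n}(n\gamma)\to1\}.
\end{equation}
\end{definition}

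These include all the spectral information rates of \cite{bd}.  For example,
$\overline S(A)=-\underline D_{(A)}$,
$\overline S(A|B)=-\underline D_{(AB;B)}$ and
$\overline S(A:B)=\overline D_{(AB;A,B)}$.  The inf-rates are obtained by
exchanging upper and lower bars.

Write $\rho^T=\sum_i\lambda_i|e_i\rangle\langle e_i|$ and
$\omega_L=\sum_j\mu_j|f_j\rangle\langle f_j|$ in orthonormal bases.  The
Nussbaum--Szko\l a variable \cite{ns}, denoted $Z_L$, takes the value
$\log(\lambda_i/\mu_j)$ with probability
$\lambda_i|\langle e_i|f_j\rangle|^2$.  By (\ref{eqn:mirror}), it is
distributed as the outcome of measuring $\sum_iK_{S_i}-K_{T^c}$ on $\psi$.

\begin{definition}
For $w>0$ let $g(v)=w^{-1/2}\cos(\pi v/2w)$ on $[-w,w]$, and $g(v)=0$
elsewhere.  The \emph{measurement of width $w$} of an observable $K$ has
outcomes $v\in\mathbb R$ and Kraus operators $g(v-K)$.
\end{definition}

Its outcome is distributed as the exact outcome plus independent noise in
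$[-w,w]$.  If the outcome is discarded, the measurement acts as $e^{isK}$ for
a random $s$ whose density is $|\hat g|^2$, with $\hat g$ the unitary Fourier
transform of $g$.  This density is even, and
$\mathbb E s^2=\int (g')^2=\pi^2/4w^2$.

\subsection{Three Lemmas}

The first lemma is essentially known.  Its lower bound uses the test of Li
\cite{li}, and its upper bound is a variant of the converse in \cite{ns}.

\begin{lemma}
\label{lem:ns}
For every real $\gamma$ and every $c>0$,
\begin{equation}
\Pr[Z_L>\gamma+c]-e^{-c}\leq E_L(\gamma)\leq\Pr[Z_L>\gamma-c]+e^{-c}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $a$, and order the $\lambda_i$ increasingly.  The subspaces
$\mathcal V_i=\mathrm{span}\{f_j:\lambda_i>e^a\mu_j\}$ then increase.  Let
$\xi_i$ be the projection of $e_i$ onto $\mathcal V_i$, and let $P$ project
onto the span of all the $\xi_i$.  The $i$th Gram--Schmidt vector lies in
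$\mathcal V_i$, so $\Tr[P\omega_L]\leq\sum_ie^{-a}\lambda_i=e^{-a}$.  Also
$\|Pe_i\|\geq\|\xi_i\|$, so $\Tr[P\rho^T]\geq\Pr[Z_L>a]$.  Taking $a=\gamma+c$
gives the lower bound.

For any projection $P$, put $p=\Tr[P\rho^T]$ and $q=\Tr[P\omega_L]$.  Split the
sum $p=\sum_{ij}\lambda_i\langle e_i|f_j\rangle\langle f_j|P|e_i\rangle$
according to whether $\lambda_i>e^a\mu_j$.  The Cauchy--Schwarz inequality,
applied to each part, gives
$p\leq\sqrt{p\Pr[Z_L>a]}+\sqrt{e^aq}$.  Hence
\[
p\leq\Pr[Z_L>a]+2\sqrt{e^aq}\leq\Pr[Z_L>a]+e^\gamma q+e^{a-\gamma},
\]
and we take $a=\gamma-c$.
\end{proof}

The second lemma says that a coarse measurement of the entropy across a cut
hardly affects comparisons made across that cut.  The proof combines the
boundedness of triangular truncation, due to Macaev (see \cite{gk}), with the
differentiation of an analytic family, as in the commutator estimates of
Rochberg \& Weiss \cite{rw}.

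\begin{lemma}
\label{lem:weak}
Let $\phi$ be a bipartite unit vector whose first factor is
finite-dimensional, and let $K$ be minus the logarithm of its first marginal.
Let $V$ and $V'$ be bounded real outcomes of measurements on the first and
second factors.  If $K$ is measured with width $w$ beforehand, and that
outcome is discarded, then $\Pr[V+V'>\gamma]$ changes by at most $105/w^2$.
\end{lemma}
\begin{proof}
Restrict both measurements to the supports of the marginals.  By rounding the
outcomes down to ever finer grids, and then dilating, we may assume that they
are measurements in orthonormal bases, with values $v_a$ and $v'_b$.  Identify
vectors with their coefficient matrices.  Let $\Sigma$ be the self-adjoint map
that multiplies the entry $(a,b)$ by $1$ if $v_a+v'_b>\gamma$, and by $-1$
otherwise.

For a matrix $M$ put $N=\Sigma M$.  The entry $(a,a')$ of $(M+N)(M-N)^\dagger$
vanishes unless $v_a>v_{a'}$.  This matrix is therefore nilpotent, and its
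square has zero trace.  One of the sixteen terms of that trace is $\|N\|_4^4$,
in the Schatten norm.  H\"older's inequality for the other fifteen gives
$2\|N\|_4^4\leq(\|M\|_4+\|N\|_4)^4$, so that
\begin{equation}
\|\Sigma M\|_4\leq(2^{1/4}-1)^{-1}\|M\|_4\leq5.3\,\|M\|_4. \label{eqn:macaev}
\end{equation}

Take a Schmidt decomposition $\phi=\sum_k\lambda_k^{1/2}a_k\otimes b_k$ with
$\lambda_k>0$, and put $\phi_z=\sum_k\lambda_k^{1/2+z}a_k\otimes b_k$.  The
function $F(z)=\langle\phi_{-\bar z}|\Sigma\phi_z\rangle$ is entire and bounded
on vertical strips.  When $\mathrm{Re}\,z=\pm1/4$, one of the two vectors has
unit $4$-norm and the other has unit $4/3$-norm.  Thus $|F|\leq5.3$ on these
lines by (\ref{eqn:macaev}), and between them by the three lines theorem.
Cauchy's estimate gives $|F''(is)|\leq170$ for real $s$.

The probability of $V+V'>\gamma$ in the state $e^{-isK}\phi=\phi_{is}$ is
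$(1+F(is))/2$.  Averaging over $s$, which has mean zero, changes it by at most
$\frac{85}{2}\mathbb Es^2\leq105/w^2$.
\end{proof}

The third lemma is a one-shot form of strong subadditivity.  Related estimates
appear in \cite{csw,lkh}.

\begin{lemma}
\label{lem:ssa}
Let $\xi$ and $\eta$ be vectors on $ABCR$, with $\xi^{AB}$ of rank $r$ and
$\eta^{AC}$ of rank $r'$.  Then
$|\langle\xi|\eta\rangle|^2\leq rr'\,\|\xi^C\|_\infty\|\eta^B\|_\infty$.
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the support projections of $\xi^{AB}$ and $\eta^{AC}$.
Expand $\xi,\eta,P,Q$ in a basis of $A$.  The blocks $P_{ab}$ act on $B$ and
the blocks $Q_{bc}$ act on $C$, so they commute, and
\[
\langle\xi|\eta\rangle=\langle\xi|PQ|\eta\rangle
=\sum_{a,b,c}\langle Q_{bc}^\dagger\xi_a|P_{ab}\eta_c\rangle .
\]
By the Cauchy--Schwarz inequality, the squared modulus is at most
$\Tr[\xi^C\,\Tr_AQ]\cdot\Tr[\eta^B\,\Tr_AP]$.  Now use $\Tr\,Q=r'$ and
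$\Tr\,P=r$.
\end{proof}

\section{Joint Distributions for Quantum Spectra}

A family of nonempty sets is \emph{laminar} if any two of its members are
nested or disjoint.  For such a family we measure the operators $K_S$ in
turn, larger sets first.  Drescher \& Fawzi \cite{df} used the same order to
smooth marginals simultaneously.

\begin{proposition}
\label{prop:joint}
Let $\rho$ be a multipartite state, let $\mathcal F$ be a laminar family of $N$
sets of systems, and let $w>0$.  There is a random vector
$X=(X_S)_{S\in\mathcal F}$ such that, for every form $L=(T;S_1,\dots,S_k)$
whose sets belong to $\mathcal F$ and every real $\gamma$,
\begin{equation}
\Pr[L(X)>\gamma+c]-\delta\leq E_L(\gamma)\leq\Pr[L(X)>\gamma-c]+\delta,
\label{eqn:joint}
\end{equation}
where $c=(k+2)w$ and $\delta=105N/w^2$.
\end{proposition}
\begin{proof}
Measure each $K_S$ with width $w$, every set coming before its proper subsets,
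and let $X_S$ be the outcome.  Measurements on disjoint sets commute, so all
such orders give the same law.

Suppose that $S\in\mathcal F$ does not occur in $L$.  Choose an order that
begins with the proper supersets of $S$, which form a chain, followed by $S$.
Implement the measurements on the supersets coherently, on a purification of
$\rho$, and call the resulting vector $\phi$.  Each of them preserves the
marginal on its own set, so $\phi^S=\rho^S$.  Every later measurement acts
either within $S$ or outside $S$, and the earlier outcomes are stored outside
$S$.  Hence $L(X)=V+V'$, where $V$ is measured on $S$ and $V'$ on its
complement.  By Lemma~\ref{lem:weak}, omitting the measurement of $K_S$
changes the distribution function of $L(X)$ by at most $105/w^2$.

The remaining family is again laminar.  After at most $N-1$ such steps, only
$T,S_1,\dots,S_k$ are measured.  Since $K_T$ commutes with $\rho^T$, the first
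measurement amounts to choosing $e_i$ with probability $\lambda_i$ and
reporting $-\log\lambda_i$ plus noise.  The others measure the commuting
observables $K_{S_1},\dots,K_{S_k}$ in the state $e_i$, again with noise.  So
$L(X)$ is now distributed as $Z_L$ plus a variable of modulus at most $(k+1)w$.
Lemma~\ref{lem:ns}, with $w$ in place of $c$, and the bound
$e^{-w}\leq w^{-2}$ complete the proof.
\end{proof}

For example, take $\mathcal F=\{ABC,BC,C\}$.  The spectra of the three
conditional entropies are then described, to the accuracy (\ref{eqn:joint}),
by the three terms of the identity
\[
X_{ABC}-X_C=(X_{ABC}-X_{BC})+(X_{BC}-X_C).
\]
Similarly, the family $\{AB,A,B\}$ describes the mutual information by
$X_A+X_B-X_{AB}$.  As the errors do not involve the dimension, these
equalities apply to arbitrary sequences of states, at any scale that tends to
infinity.

\section{Spectral Information Rates of Three Systems}

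The subsets of $ABC$ do not form a laminar family, and their marginals cannot
in general be smoothed simultaneously \cite{collins}.  Even so, their limiting
spectra have a joint distribution, and it can be chosen to obey strong
subadditivity almost surely.

\subsection{The Entropy Cone}

Let $R$ purify $ABC$.  A vector $x\in\mathbb R^7$, indexed by the nonempty
subsets of $ABC$, is extended to the nonempty proper subsets of $ABCR$ by
$x_S=x_{S^c}$.  Its coordinates are then $y=(x_A,x_B,x_C,x_R)$ and three
numbers $x_1,x_2,x_3$, one for each of the \emph{cuts} $AB|CR$, $AC|BR$ and
$AR|BC$.

\begin{definition}
The cone $\Gamma\subset\mathbb R^7$ is defined by
\begin{equation}
x_{ij}\leq x_i+x_j,\qquad x_{ij}+x_{ik}\geq x_j+x_k, \label{eqn:cone}
\end{equation}
for all distinct $i,j,k\in\{A,B,C,R\}$.
\end{definition}

Pippenger \cite{pip} showed that $\Gamma$ is the closure of the set of
tripartite von Neumann entropy vectors.  We need only its generators.  In the
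linear coordinates $I_{ij}=x_i+x_j-x_{ij}$ and
$\Delta=x_A+x_B+x_C+x_R-x_1-x_2-x_3$, the inequalities (\ref{eqn:cone}) read
$I_{ij}\geq\max(0,\Delta)$.  A Bell pair shared by $i$ and $j$ contributes only
to $I_{ij}$.  The four-qubit GHZ state has $I_{ij}=\Delta>0$ for all pairs.
The four-qutrit state with maximally mixed pair marginals has all $I_{ij}=0$
and $\Delta<0$.  These eight states therefore generate $\Gamma$.  Each of their
marginals is flat, that is, proportional to a projection.

The second group of inequalities in (\ref{eqn:cone}) can be written
$x_\alpha+x_\beta\geq b_{\alpha\beta}(y)$ for distinct cuts $\alpha,\beta$.
Here $b_{\alpha\beta}(y)$ is the larger of the sums of $y$ over the two sides
of the third cut.  The next lemma will be used to enforce these three
inequalities together.

\begin{lemma}
\label{lem:couple}
Let the laws of three real random variables $U_1,U_2,U_3$ satisfy
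$\sum_\alpha\Pr[U_\alpha\leq u_\alpha]\leq1$ whenever $u_\alpha+u_\beta<0$ for
all $\alpha\neq\beta$.  Then they have a coupling with $U_\alpha+U_\beta\geq0$
for all $\alpha\neq\beta$.  The coupling can be chosen to depend measurably on
the three laws.
\end{lemma}
\begin{proof}
Letting $u$ increase to $(0,0,0)$ gives $\sum_\alpha\Pr[U_\alpha<0]\leq1$.
Letting it increase to a permutation of $(-t,-t,t)$ gives
\begin{equation}
\sum_{\beta\neq\alpha}\Pr[U_\beta\leq-t]\leq\Pr[U_\alpha\geq t],\qquad t>0.
\label{eqn:dom}
\end{equation}
Draw $J=\alpha$ with probability $\Pr[U_\alpha<0]$, and $J=0$ otherwise.  If
$J=\alpha$, draw $U_\alpha$ from its law conditioned to be negative, and put
$\tau=-U_\alpha$.  If $J=0$, put $\tau=0$.

The event $J\neq\alpha$ has probability $\Pr[U_\alpha\geq0]$.  By
(\ref{eqn:dom}), the law of $\tau$ given this event is stochastically dominated
by the law of $U_\alpha$ given $U_\alpha\geq0$.  The quantile coupling
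therefore defines $U_\alpha$ on this event, with the correct law and with
$U_\alpha\geq\tau$.  All pairwise sums are then nonnegative.  Only quantile
functions were used, which gives measurability.
\end{proof}

\subsection{The Attainable Spectra}

Call a sequence of states on $ABC$ \emph{exponential} if, for some $d$, each
system has dimension at most $d^n$.  We say that a random vector $X$
\emph{represents} a sequence, or a subsequence, if along it
\begin{equation}
E_{L,n}(n\gamma)\to\Pr[L(X)>\gamma] \label{eqn:rep}
\end{equation}
for every form $L$ on $ABC$ and every $\gamma$ with $\Pr[L(X)=\gamma]=0$.

\begin{proposition}
\label{prop:three}
Every subsequence of an exponential sequence of tripartite states has a
further subsequence that is represented by a random vector with values in
$\Gamma\cap[0,3\log d]^7$.  Conversely, every bounded random vector with values
in $\Gamma$ represents some exponential sequence.
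\end{proposition}
\begin{proof}
Let $\psi$ purify $\rho_n$, with the index $n$ suppressed, and put
$w=\sqrt n$.  For a cut $\alpha$, let $K_\alpha$ denote $K_S$ for either of its
sides.  By (\ref{eqn:mirror}), the choice of side does not matter.

\emph{Step 1: one cut at a time.}
Measure $K_\alpha$ on $\psi$ with width $w$, and then measure the commuting
observables $K_A,K_B,K_C,K_R$ exactly.  Let $\mu_{\alpha,n}$ be the law of the
outcomes $(y,x_\alpha)$, after division by $n$.  Let $\nu_n$ be the law of $y$
when the first measurement is omitted.

The first measurement preserves the marginals on both sides of the cut.  Also
$K_S\geq0$ and $\Pr[K_S>\log\mathrm{rank}\,\rho^S+c]\leq e^{-c}$.  Hence these
laws are tight.  Along a subsequence they converge weakly to laws $\mu_\alpha$
and $\nu$ with all coordinates in $[0,3\log d]$.

Every linear function of $y$ is a sum of outcomes from the two sides of the
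cut.  By Lemma~\ref{lem:weak}, it has the same law under $\mu_\alpha$ and $\nu$.
The Cram\'er--Wold theorem shows that the $y$-marginal of each $\mu_\alpha$ is
$\nu$.

Now let $L$ be a form on any three of the four systems.  It contains at most
one set of size two.  Let $\alpha$ be the corresponding cut, or any cut if there
is no such set.  Consider the laminar family made of the triple, the side of
$\alpha$ within it, and its three single systems.  By (\ref{eqn:mirror}), the
measurement on the triple can be moved to the fourth system, where it commutes
with the others.  Thus the vector constructed in Proposition~\ref{prop:joint}
agrees with our outcomes up to noise of size $w$ in each coordinate.  It
follows that
\begin{equation}
E_{L,n}(n\gamma)\to\mu_\alpha(L>\gamma) \label{eqn:onecut}
\end{equation}
at continuity points.  For $L=(ij;i,j)$ the operator $\omega_L$ is a state, so
$E_{L,n}(n\gamma)\geq1-e^{n\gamma}\to1$ for $\gamma<0$.  Hence the first group
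of inequalities in (\ref{eqn:cone}) holds almost surely under the relevant
$\mu_\alpha$.

\emph{Step 2: comparison of the cuts.}
Let $\mathcal D$ be a translate of the dyadic rationals that contains no atom
of any coordinate of any $\mu_\alpha$.  Take $u\in\mathcal D^3$ and a box
$Q=\prod_i(s_i,t_i]\subset\mathbb R^4$ with end points in $\mathcal D$.  Define
\[
\Pi=\prod_i\{ns_i<K_i\leq nt_i\},\qquad
\psi_\alpha=\{K_\alpha\leq nu_\alpha\}\psi,\qquad
m_\alpha=\mu_\alpha(y\in Q,\ x_\alpha\leq u_\alpha).
\]
Then $\|\Pi\psi\|^2\to\nu(Q)$.  We claim that
\begin{equation}
\|\Pi\psi_\alpha\|^2\to m_\alpha,\qquad
\|\Pi(\psi-\psi_\alpha)\|^2\to\nu(Q)-m_\alpha. \label{eqn:claim}
\end{equation}
Indeed, decomposing $\psi$ into eigenvectors of $K_\alpha$ gives
\[
\int\big\|1_{v\leq nu_\alpha}\,g(v-K_\alpha)\psi-g(v-K_\alpha)\psi_\alpha\big\|^2dv
\leq\Pr\big[|K_\alpha-nu_\alpha|\leq w\big],
\]
which tends to zero because $u_\alpha$ is not an atom.  Therefore
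$\int\|\Pi g(v-K_\alpha)\psi_\alpha\|^2dv\to m_\alpha$.  The projection $\Pi$
corresponds to an event $V+V'>3/2$, with $V,V'\in\{0,1\}$ measured on the two
sides of the cut.  If $\psi_\alpha\neq0$, then on its support $K_\alpha$ differs
by a constant from minus the logarithm of its normalized marginal.  By
Lemma~\ref{lem:weak}, the last integral is $\|\Pi\psi_\alpha\|^2+O(1/n)$.  This
proves the first limit in (\ref{eqn:claim}).  The second follows in the same
way from $\psi-\psi_\alpha$.  Together they give
$\mathrm{Re}\langle\Pi\psi|\Pi\psi_\alpha\rangle\to m_\alpha$.

The vector $\Pi\psi_\alpha$ has Schmidt rank at most $e^{nu_\alpha}$ across
$\alpha$, since $\psi_\alpha$ does and $\Pi$ is a product.  The marginal of
$\psi_\alpha$ on either side of $\alpha$ is dominated by that of $\psi$.  So the
marginal of $\Pi\psi_\alpha$ on system $i$ has norm at most $e^{-ns_i}$.
Lemma~\ref{lem:ssa}, with the systems relabelled, now gives
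\[
|\langle\Pi\psi_\alpha|\Pi\psi_\beta\rangle|^2\leq
\exp\big(n(u_\alpha+u_\beta-b_{\alpha\beta}(s))\big),\qquad\alpha\neq\beta .
\]
Define the open set
$O_u=\{y:u_\alpha+u_\beta<b_{\alpha\beta}(y)\text{ for all }\alpha\neq\beta\}$.
If the closure of $Q$ lies in $O_u$, these overlaps tend to zero, and
\begin{equation}
0\leq\lim_n\Big\|\Pi\psi-\sum_\alpha\Pi\psi_\alpha\Big\|^2
=\nu(Q)-\sum_\alpha m_\alpha. \label{eqn:bessel}
\end{equation}

\emph{Step 3: gluing.}
Let $F_\alpha(\cdot|y)$ be a regular conditional distribution function of
$x_\alpha$ under $\mu_\alpha$.  Every open subset of $O_u$ is a countable
disjoint union of boxes to which (\ref{eqn:bessel}) applies.  By regularity of
finite Borel measures,
\begin{equation}
\sum_\alpha F_\alpha(u_\alpha|y)\leq1 \label{eqn:cond}
\end{equation}
for $\nu$-almost every $y\in O_u$.  The set $\mathcal D^3$ is countable and
dense, and each $F_\alpha$ is monotone.  Hence, for almost every $y$,
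(\ref{eqn:cond}) holds for all $u\in\mathbb R^3$ with $y\in O_u$.

Let $\theta_\alpha(y)$ solve the three equations
$\theta_\alpha+\theta_\beta=b_{\alpha\beta}(y)$.  Draw $y$ from $\nu$, and couple
the conditional laws of $U_\alpha=x_\alpha-\theta_\alpha(y)$ by
Lemma~\ref{lem:couple}.  The resulting vector $X=(y,x_1,x_2,x_3)$ has marginals
$\mu_\alpha$ and satisfies both groups of inequalities in (\ref{eqn:cone}).  By
(\ref{eqn:onecut}), it represents the subsequence.

\emph{Step 4: the converse.}
Choose points $x^{n,1},\dots,x^{n,n}$ in the support of $X$ whose empirical
measures converge weakly to the law of $X$.  Tensor products of $O(n)$ copies
of the eight generating states give states $\tau_{n,j}$ on $ABC$.  These have
flat marginals, and can be chosen with entropy vectors
$h^{n,j}=nx^{n,j}+O(1)$, uniformly in $j$.  Embed them in a common space and put
\[
\rho_n=\frac1n\sum_{j=1}^n|jjj\rangle\langle jjj|\otimes\tau_{n,j},
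\]
where each system holds one copy of $j$.  This sequence is exponential.  For a
form with $k$ subsets, $Z_L$ equals $L(h^{n,j})+(k-1)\log n$ with $j$ uniform.
So $Z_L/n\to L(X)$ in law, and Lemma~\ref{lem:ns} gives (\ref{eqn:rep}).
\end{proof}

The proof of (\ref{eqn:onecut}) uses only tightness and $1\ll w\ll n$.  Suppose
instead that $r_n\to\infty$ and that the outcomes of all the
$(K_S-h_{n,S})/r_n$ are tight, for some vectors $h_n$.  Take $w=\sqrt{r_n}$, and
make the three cuts conditionally independent given $y$.  Along a subsequence
this gives a random vector $X\in\mathbb R^7$ with
\begin{equation}
E_{L,n}\big(L(h_n)+r_n\gamma\big)\to\Pr[L(X)>\gamma] \label{eqn:scale}
\end{equation}
for all forms on $ABC$, at continuity points.

\subsection{The Attainable Rates}

\begin{corollary}
\label{cor:rates}
Numbers $(\underline D_L,\overline D_L)$, indexed by the forms on $ABC$, are
the spectral rates of an exponential sequence if and only if there is a
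nonempty compact set $\mathcal K\subset\Gamma$ such that, for all $L$,
\begin{equation}
\underline D_L=\min_{x\in\mathcal K}L(x),\qquad
\overline D_L=\max_{x\in\mathcal K}L(x). \label{eqn:rates}
\end{equation}
The attainable rates form a polyhedral cone.
\end{corollary}
\begin{proof}
Given a sequence, consider all random vectors in $\Gamma\cap[0,3\log d]^7$ that
represent one of its subsequences.  Let $\mathcal K$ be the closure of the
union of their supports.  If $\gamma>\max_{\mathcal K}L$, every subsequence has
a further subsequence along which $E_{L,n}(n\gamma)\to0$, so the whole sequence
tends to zero.  If $\gamma<\max_{\mathcal K}L$, one of the vectors has
$\Pr[L(X)>\gamma']>0$ at a continuity point $\gamma'\geq\gamma$, so
$E_{L,n}(n\gamma)$ does not tend to zero.  This gives $\overline D_L$, and the
argument for $\underline D_L$ is symmetric.  For the converse, apply
Proposition~\ref{prop:three} to a law with support $\mathcal K$.

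Finally, $\mathcal K$ may be replaced by a finite set containing one minimizer
and one maximizer for each form.  Then (\ref{eqn:rates}) is a finite system of
homogeneous linear constraints on these points and the rates.  Its projection
onto the rates is polyhedral.
\end{proof}

A linear program therefore decides whether a given linear inequality holds for
the rates of all exponential tripartite sequences.  The chain rules of
\cite{bd} become elementary statements about $\mathcal K$, such as
\[
\underline S(A|B)=\min_{\mathcal K}(x_{AB}-x_B)\geq
\min_{\mathcal K}x_{AB}-\max_{\mathcal K}x_B=\underline S(AB)-\overline S(B).
\]
Further inequalities also follow.  Evaluating a linear identity at a maximizer
of $x_{AB}-x_B$ gives
\begin{equation}
\overline S(A|B)+\underline S(B|C)+\underline S(C|A)\leq
\overline S(B|A)+\overline S(C|B)+\overline S(A|C). \label{eqn:new}
\end{equation}
This is not implied by the inequalities of \cite{bd} for the systems $A,B,C$.
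To see this, give the value $1$ to $\overline S(A|B)$ and to all unconditional
sup-entropy and sup-mutual information rates, and the value $0$ to all other
rates.  Those inequalities then hold, but (\ref{eqn:new}) does not.

\section{Smooth Conditional Entropies}

For chain rules between quantiles, the error in (\ref{eqn:joint}) can be made
exponentially small.  This leads to sharp rules for smooth entropies.

Let $\rho^{AB}$ be normalized and $0\leq\varepsilon<1$.  Then
$H_{\min}^\varepsilon(A|B)$ is the largest $h$ such that
$\tilde\rho\leq e^{-h}I\otimes\sigma^B$ for a state $\sigma^B$ and a
subnormalized $\tilde\rho$ with
$\|\sqrt{\rho^{AB}}\sqrt{\tilde\rho}\|_1^2\geq1-\varepsilon^2$.  The smooth
max-entropy satisfies $H_{\max}^\varepsilon(A|B)=-H_{\min}^\varepsilon(A|R)$ for
any purification on $ABR$ \cite{tcr}.

\begin{definition}
The \emph{level} of $H_{\min}^\varepsilon$ is $\varepsilon^2$, and the level of
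$H_{\max}^\varepsilon$ is $1-\varepsilon^2$.
\end{definition}

For the form $L=(AB;B)$ put $Y=-Z_L$ and $\Phi(a)=E_L(-a)$.
Lemma~\ref{lem:ns} becomes
\begin{equation}
\Pr[Y<a-c]-e^{-c}\leq\Phi(a)\leq\Pr[Y<a+c]+e^{-c}. \label{eqn:phi}
\end{equation}
For a state on $A_1\cdots A_mB$, the subscript $i\geq1$ will refer to $A_i$
given $A_1\cdots A_{i-1}B$.  The subscript $0$ will refer to $A_1\cdots A_m$
given $B$.  We use twice the elementary fact that
\begin{equation}
\sqrt p\leq s+t\quad\Longrightarrow\quad p\leq s^2+2t
\qquad(0\leq p\leq1,\ s,t\geq0). \label{eqn:elem}
\end{equation}

\subsection{Smooth Entropies as Quantiles}

The operators in the next proof come from the lemma of Datta \& Renner
\cite{dr}, in the geometric mean version of Regula, Lami \& Datta \cite{rld}.
They are combined as in Sen's union bound \cite{sen}.

\begin{lemma}
\label{lem:union}
Let $\psi$ purify a state on $A_1\cdots A_mB$, let $a_1,\dots,a_m$ be real, and
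put $a=\sum_{i=1}^ma_i$.  There is a vector $\phi$ with
\begin{equation}
\phi^{A_1\cdots A_mB}\leq e^{-a}I\otimes\rho^B,\qquad
\|\psi-\phi\|^2\leq\sum_{i=1}^m\Phi_i(a_i). \label{eqn:vec}
\end{equation}
Consequently $\Phi_0(a-c)\leq\sum_{i=1}^m\Phi_i(a_i)+e^{-c}$ for every $c>0$.
\end{lemma}
\begin{proof}
Write $\rho_i=\rho^{A_1\cdots A_iB}$, with $\rho_0=\rho^B$.  Put
$\Omega_i=e^{-a_i}I^{A_i}\otimes\rho_{i-1}$ and
$M_i=\Omega_i+(\rho_i-\Omega_i)_+$, so that $M_i\geq\rho_i$ and
$M_i\geq\Omega_i$.  With inverses taken on the support, let
\[
G_i=M_i^{-1/2}\big(M_i^{1/2}\Omega_iM_i^{1/2}\big)^{1/2}M_i^{-1/2}.
\]
Then $0\leq G_i\leq I$, by operator monotonicity of the square root, and
$G_iM_iG_i=\Omega_i$.  Hence $G_i\rho_iG_i\leq\Omega_i$, and
\[
\Tr[\rho_i(I-G_i)]\leq\Tr[M_i(I-G_i^2)]=\Tr[M_i-\Omega_i]=\Phi_i(a_i).
\]
Put $\phi=G_1G_2\cdots G_m\psi$.  The first relation in (\ref{eqn:vec}) follows
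by applying $G_i\rho_iG_i\leq\Omega_i$ for $i=m,\dots,1$.  For $0\leq G\leq I$
and any vector $\chi$, convexity of the square in an eigenbasis of $G$ gives
\[
\|\psi-G\chi\|^2=\|(I-G)\psi+G(\psi-\chi)\|^2
\leq\langle\psi|I-G|\psi\rangle+\|\psi-\chi\|^2 .
\]
Iterating this proves the second relation.

Finally, let $P$ be a projection on $A_1\cdots A_mB$, with $p=\|P\psi\|^2$ and
$q=\Tr[P(I\otimes\rho^B)]$.  Then
$\sqrt p\leq\|\psi-\phi\|+\sqrt{e^{-a}q}$.  By (\ref{eqn:elem}),
$p\leq\|\psi-\phi\|^2+e^{c-a}q+e^{-c}$, which gives the last claim.
\end{proof}

The correspondence between $\varepsilon$ and $\varepsilon^2$ is familiar for
divergences with a fixed second argument \cite{abjt,rld}.  We need it for
entropies in which $\sigma^B$ is optimized.

\begin{lemma}
\label{lem:quantile}
Let $H$ be a smooth min- or max-entropy of $A$ given $B$, of level $\ell$.  For
every $c>0$,
\begin{equation}
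\Pr[Y<H-3c]\leq\ell+3e^{-c},\qquad\Pr[Y>H+3c]\leq1-\ell+3e^{-c}.
\label{eqn:quantile}
\end{equation}
\end{lemma}
\begin{proof}
The variable $Y$ is the outcome of $K_R-K_B$ on a purification $\psi$.
Exchanging $B$ and $R$ reverses its sign.  By duality, it is enough to treat
$H=H_{\min}^\varepsilon(A|B)$.

Take optimal $\tilde\rho$ and $\sigma^B$.  By Uhlmann's theorem, $\tilde\rho$ has
a purification whose overlap with $\psi$ is the fidelity
$\|\sqrt{\rho^{AB}}\sqrt{\tilde\rho}\|_1$.  Multiplying that purification by the
fidelity gives a vector $\phi$ with $\|\psi-\phi\|\leq\varepsilon$ and
$\phi^{AB}\leq e^{-H}I\otimes\sigma^B$.

Let $P$ be a projection on $AB$, with $p=\|P\psi\|^2$ and
$q=\Tr[P(I\otimes\rho^B)]$, and put $Q=\{\Tr_AP\leq e^a\}$.  Then
$\|(I-Q)\psi\|^2\leq e^{-a}q$ and $\|PQ\phi\|^2\leq e^{a-H}$.  The first two
terms in $\psi=(I-Q)\psi+Q(\psi-\phi)+Q\phi$ are orthogonal, so
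\[
\sqrt p\leq\sqrt{e^{-a}q+\varepsilon^2}+e^{(a-H)/2}.
\]
By (\ref{eqn:elem}), $\Phi(a)\leq\varepsilon^2+2e^{(a-H)/2}$.  Taking $a=H-2c$
and using (\ref{eqn:phi}) proves the first inequality.

If the second inequality fails, (\ref{eqn:phi}) gives
$\Phi(H+2c)<\varepsilon^2-2e^{-c}$.  Lemma~\ref{lem:union}, with $m=1$, gives a
vector $\chi$ with $\chi^{AB}\leq e^{-H-2c}I\otimes\rho^B$ and
$\|\psi-\chi\|^2<\varepsilon^2-2e^{-c}<(1-e^{-c})^2$.  In particular
$\|\chi\|>e^{-c}$.  The unit vector $\hat\chi=\chi/\|\chi\|$ satisfies
$1-|\langle\psi|\hat\chi\rangle|^2\leq\|\psi-\chi\|^2<\varepsilon^2$, and its
min-entropy exceeds $H$.  This contradicts the definition of $H$.
\end{proof}

\subsection{Optimal Chain Rules}

\begin{proposition}
\label{prop:smooth}
For a normalized state on $A_1\cdots A_mB$, let each of $H_0,H_1,\dots,H_m$ be a
smooth min- or max-entropy, with levels $\ell_0,\ell_1,\dots,\ell_m$.  Put
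$f(\delta)=(4m+5)\log\big((4m+5)/\delta\big)$.  With sums over $1\leq i\leq m$,
\begin{align}
H_0&\geq\sum_iH_i-f(\delta)
&&\text{if }\ \delta=\ell_0-\sum_i\ell_i>0, \label{eqn:lower}\\
H_0&\leq\sum_iH_i+f(\delta)
&&\text{if }\ \delta=(1-\ell_0)-\sum_i(1-\ell_i)>0. \label{eqn:upper}
\end{align}
If all levels lie in $(0,1)$ and the relevant $\delta$ is negative, the
inequality fails for some classical state, whatever constant replaces
$f(\delta)$.
\end{proposition}
\begin{proof}
Put $a_i=H_i-4c$ and $a=\sum_ia_i$.  By (\ref{eqn:phi}) and
(\ref{eqn:quantile}), $\Phi_i(a_i)\leq\ell_i+4e^{-c}$.  Then (\ref{eqn:phi}) and
Lemma~\ref{lem:union} give
\[
\Pr[Y_0<a-2c]\leq\Phi_0(a-c)+e^{-c}\leq\sum_i\ell_i+(4m+2)e^{-c}.
\]
On the other hand, $\Pr[Y_0\leq H_0+3c]\geq\ell_0-3e^{-c}$.  If
$(4m+5)e^{-c}<\delta$, the second probability is the larger, so
$H_0+3c\geq a-2c$.  This proves (\ref{eqn:lower}).

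For (\ref{eqn:upper}), purify with $R$.  By duality, $-H_i$ is a smooth entropy
of level $1-\ell_i$ of $A_i$ given $A_{i+1}\cdots A_mR$, and $-H_0$ is one of
level $1-\ell_0$ of $A_1\cdots A_m$ given $R$.  Apply (\ref{eqn:lower}) with the
systems in reverse order.

Now suppose that $\ell_0<\sum_i\ell_i$.  Choose $0<p_i<\ell_i$ with
$\ell_0<\sum_ip_i<1$.  Let $B=i$ with probability $p_i$, and $B=0$ otherwise.
Given $B$, let the $A_i$ be independent, with $A_i$ constant if $B=i$ and
uniform on $M$ symbols otherwise.  Then $Y_i=\log M$ with probability $1-p_i$,
and $Y_0=(m-1)\log M$ with probability $\sum_ip_i$.  For a sufficiently large
$c$ that does not depend on $M$, (\ref{eqn:quantile}) gives
$H_i\geq\log M-3c$ and $H_0\leq(m-1)\log M+3c$.  So $\sum_iH_i-H_0$ is unbounded
as $M\to\infty$.  For (\ref{eqn:upper}), use the same example with each $\ell$
replaced by $1-\ell$, and with ``constant'' and ``uniform'' exchanged.
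\end{proof}

The case $m=2$ contains all eight types of chain rule in \cite{vdtr}.  For
instance, both (\ref{eqn:vdtr}) and
\[
H_{\min}^{\varepsilon_1}(AB|C)\leq
H_{\min}^{\varepsilon_0}(A|BC)+H_{\max}^{\varepsilon_2}(B|C)+f
\]
hold with $f=13\log(13/\delta)$ whenever
$\delta=\varepsilon_0^2-\varepsilon_1^2-\varepsilon_2^2>0$.  In \cite{vdtr} both
require $\varepsilon_0>\varepsilon_1+2\varepsilon_2$.  The additive term is
logarithmic in the slack, as it is there, although our prefactor is larger.

\section{Spectra of Four Systems}

Consider the six conditional entropy forms
\begin{align*}
L_1&=(ABC;AB),&L_2&=(ABC;AC),&L_3&=(ACD;AC),\\
L_4&=(ACD;AD),&L_5&=(ABD;AD),&L_6&=(ABD;AB).
\end{align*}
They satisfy $\sum_j(-1)^jL_j(x)=0$ for every $x$.  We show that their spectra
need not respect this identity.  The construction uses the encoding of a qubit
in an oscillator \cite{gkp}, the quantum central limit theorem \cite{ch}, and a
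variant of the CHSH inequality \cite{chsh}.

\begin{proposition}
\label{prop:four}
There are states $\rho_n$ on $ABCD$, with local dimensions at most $4^n$, and
vectors $h_n$, such that each $(Z_{L_j}-L_j(h_n))/\sqrt n$ converges in law,
but no random variables $N_1,\dots,N_6$ with these limiting laws satisfy
$\sum_j(-1)^jN_j=0$.
\end{proposition}
\begin{proof}
\emph{Encoding.}
Encode one qubit in four by
$|z\rangle\mapsto2^{-1/2}\sum_{a=0}^1|a,a,a\oplus z,a\oplus z\rangle$.  Each
output qubit is maximally mixed and uncorrelated with any reference.  The
channels to the pairs $(1,3)$ and $(1,4)$ measure $\sigma_z$, and the channel to
the pair $(1,2)$ measures $\sigma_x$.  In each case the outcome is recorded in
one of two orthogonal flat states of equal rank.

Take a vector $\Psi_n$ on two registers of $n$ qubits, symmetric under
permutations within each register, and encode every qubit.  Give the four
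outputs of the first register to $A,D,B,C$, in this order.  Give those of the
second to $R,B,C,D$.  This defines $\psi$, and hence $\rho_n$.

Up to additive constants, $K_{AB}$, $K_{AC}$ and $K_{AD}$ act on $\psi$ as
$-\log p(z)$.  Here $z$ is the outcome string, and $p$ its distribution, when
the first register is measured in the basis $\sigma_z$, $\sigma_z$ and
$\sigma_x$ respectively.  The same holds for $K_{RD}$, $K_{RC}$ and $K_{RB}$ with
the second register.  By (\ref{eqn:mirror}), each $Z_{L_j}$ is, up to a
constant, the first of these quantities minus the second.  For $j=1,\dots,6$
the pairs of bases are
\begin{equation}
(\sigma_z,\sigma_z),\ (\sigma_z,\sigma_z),\ (\sigma_z,\sigma_x),\
(\sigma_x,\sigma_x),\ (\sigma_x,\sigma_z),\ (\sigma_z,\sigma_z).
\label{eqn:bases}
\end{equation}

\emph{The limit.}
Let $\theta$ be the qubit state with Bloch vector $(1,1,1)/\sqrt3$.  For
$\sigma\in\{\sigma_z,\sigma_x\}$, let $\hat\sigma_n$ be the sum of
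$(\sigma-1/\sqrt3)/\sqrt n$ over a register, and put
$m_\sigma=\langle\theta^\perp|\sigma|\theta\rangle$.  For
$|\zeta\rangle_n=(\theta+\zeta\theta^\perp/\sqrt n)^{\otimes n}$, expanding each
factor gives
\[
{}_n\langle\zeta|e^{is\hat\sigma_n}|\zeta'\rangle_n\to
\exp\big(\bar\zeta\zeta'+is(\bar\zeta m_\sigma+\bar m_\sigma\zeta')
-s^2|m_\sigma|^2/2\big).
\]
The limit is the matrix element of $e^{is\hat\sigma}$ between the oscillator
vectors $e^{\zeta a^\dagger}|0\rangle$ and $e^{\zeta'a^\dagger}|0\rangle$, where
$\hat\sigma=m_\sigma a^\dagger+\bar m_\sigma a$.  Note that
$[\hat\sigma_z,\hat\sigma_x]=2i/\sqrt3$.

Let $\Psi$ be a unit vector of two oscillators that is a finite combination of
products of such vectors.  These combinations are dense.  Let $\Psi_n$ be the
corresponding combination of products of the $|\zeta\rangle_n$, normalized.  By
L\'evy's continuity theorem, the joint law of any $\hat\sigma_n$ on the first
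register and any $\hat\sigma_n'$ on the second converges to that of
$(\hat\sigma,\hat\sigma')$ in $\Psi$.

By symmetry, $p(z)=P(|z|)/\binom n{|z|}$, where $P$ is the law of the Hamming
weight $|z|$.  We have $P(|z|)\geq n^{-2}$ except with probability at most
$(n+1)/n^2$.  Also $|z|/n=p_0-\hat\sigma_n/(2\sqrt n)$, with
$p_0=(1-1/\sqrt3)/2$.  Stirling's formula therefore gives
\[
-\log p(z)=n\,h(p_0)-\kappa\sqrt n\,\hat\sigma_n+o(\sqrt n)
\]
in probability, where $h$ is the binary entropy and $\kappa=h'(p_0)/2>0$.
Collect the constants for each of the six sets into $h_n$.  Then
$(Z_{L_j}-L_j(h_n))/\sqrt n$ converges in law to
$\kappa(\hat\sigma'-\hat\sigma)$, with $(\sigma,\sigma')$ given by
(\ref{eqn:bases}).

\emph{Choice of $\Psi$.}
Let $t^2=\pi\sqrt3/2$.  The oscillator can be realized on $L^2(\mathbb R)$ so
that $e^{it\hat\sigma_z}$ multiplies by $e^{i\pi u}$ and $e^{it\hat\sigma_x}$
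translates $u$ by one.  Let $\Lambda|0\rangle$ be the normalized indicator of
narrow intervals around $0,2,\dots,2M$, and let $\Lambda|1\rangle$ be its
translate by one.  For any $\eta>0$, a large $M$ and sufficiently narrow
intervals give an isometry $\Lambda$ with
$\|e^{it\hat\sigma}\Lambda-\Lambda\sigma\|\leq\eta$ for both choices of $\sigma$.

Let $\chi$ be a Bell state, rotated on one side so that
\[
\langle\sigma_z\otimes\sigma_z\rangle=\langle\sigma_x\otimes\sigma_x\rangle
=\tfrac2{\sqrt5},\qquad
\langle\sigma_z\otimes\sigma_x\rangle=-\langle\sigma_x\otimes\sigma_z\rangle
=\tfrac1{\sqrt5}.
\]
Choose $\Psi$ within $\eta$ of $(\Lambda\otimes\Lambda)\chi$.  If $N_j$ has the
$j$th limiting law and $W_j=e^{itN_j/\kappa}$, then $\mathbb EW_j^2=1+O(\eta)$
and $\mathbb EW_j=\langle\chi|\sigma\otimes\sigma'|\chi\rangle+O(\eta)$.  By
(\ref{eqn:bases}),
\begin{equation}
\mathrm{Re}\,\mathbb E[W_1+W_2+W_3+W_4-W_5+W_6]=2\sqrt5+O(\eta).
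\label{eqn:bell}
\end{equation}
Each $W_j$ is within $O(\sqrt\eta)$ in mean of a random sign.  If
$\sum_j(-1)^jN_j=0$, the product of the six signs is $1$ except with
probability $O(\sqrt\eta)$.  For signs with product $1$, the sum in
(\ref{eqn:bell}) is at most $4$.  Thus $2\sqrt5\leq4+O(\sqrt\eta)$, which is
false for a sufficiently small fixed $\eta$.
\end{proof}

By Lemma~\ref{lem:ns}, the representation (\ref{eqn:scale}) with
$r_n=\sqrt n$ does not extend to four systems.  Nor can the laminar hypothesis
be dropped from Proposition~\ref{prop:joint}.  Otherwise, taking $w=n^{1/4}$ and
a weakly convergent subsequence of the six variables
$L_j(X-h_n)/\sqrt n$ would produce the excluded coupling.

\section{Discussion}

For exponential sequences on up to three systems, the limiting information
spectra are those of a random point of the von Neumann entropy cone, and there
are no other constraints.  The chain rule inequalities of \cite{bd} are
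consequences of linear identities between the coordinates of that point.  For
nested or disjoint subsystems a joint distribution exists for any number of
systems, and for a single state, with dimension-independent errors.

Three questions remain open.  Proposition~\ref{prop:four} concerns the scale
$\sqrt n$, and does not decide whether exponential sequences on four or more
systems have a joint distribution at the scale $n$.  We do not know whether the
decay $w^{-2}$ in Proposition~\ref{prop:joint} is optimal.  Finally,
Proposition~\ref{prop:smooth} does not cover the boundary case $\delta=0$.

\end{document}
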